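# Turnpike and chaos in an aggregative model with heterogeneous agents, elastic labor and constant returns

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper determines which populations have a turnpike whatever their preferences in the one-sector Ramsey model with unequal discounting and elastic labor. Markets are complete, returns to scale are constant, and utility and production functions are smooth, concave and satisfy Inada conditions. Optimal capital paths converge for all preferences and welfare weights if and only if the most patient consumers have measure zero. The long-run distance from the modified golden rule is always at most a constant times their population share. When this share is positive, a suitable utility function for them makes the limiting optimal policy, on an interval, an affine copy of the policy of any given smooth, strongly concave one-state model with interior solutions and the same discount factor. Chaos is therefore possible for every such technology and every discount factor, even with a single consumer.

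*JEL classification:* C61; D90; O41

## 1. Introduction

The Ramsey model is the usual point of departure for the study of capital, factor prices and the distribution of wealth over time. Much of its appeal comes from the prediction that the long run can be described with little knowledge of tastes or initial conditions. It is therefore important to know when this prediction survives two features of actual economies: people differ in impatience, and they choose how much to work.

Becker (1980) and Bewley (1982) show that the most patient consumers dominate in the long run. With complete markets and inelastic labor, Le Van and Vailakis (2003) prove that capital converges to the steady state of an economy made up of these consumers. Le Van, Nguyen and Vailakis (2007) obtain the same conclusion with elastic labor, under assumptions which make leisure a normal good. These papers have finitely many consumers. If discount factors are continuously distributed, the most patient class is negligible, and there is no limit economy to which the method could be applied.

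Less is known when leisure need not be normal, even with one consumer. De Hek (1998) finds multiple steady states and nonmonotonic paths. Kamihigashi (2015) shows that the technology and the discount factor do not restrict the number of steady states. Sorger (2015, 2018) constructs Cobb–Douglas economies with cycles of period two for every discount factor, and obtains other periods and chaos in an example with strong impatience. Iwasa and Sorger (2018) prove that cycles require inferior leisure.

Abstract reduced form models are much better understood. Boldrin and Montrucchio (1986) show that any smooth map is an optimal policy under heavy discounting, and Mitra and Sorger (1999a) give conditions for a map to be optimal at a given discount factor. Chaos under mild discounting appears in Nishimura, Sorger and Yano (1994) and Mitra and Sorger (1999b). These constructions choose the reduced form. They do not tell us which reduced forms can arise from a given one-sector production function and a preference for leisure.

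This paper treats arbitrary populations and arbitrary income effects together. We find that one number decides whether there is a turnpike for all preferences: the population share $\theta$ of the consumers with the highest discount factor. Under constant returns and the standard assumptions of Section 2, we prove three results.

First, capital per head ends up within a constant multiple of $\theta$ of the modified golden rule (Theorem 1). The constant does not depend on period utilities or welfare weights. If $\theta=0$, all optimal paths have the same limit, although no consumer is dominant.

Second, if $\theta>0$, every smooth, strongly concave one-state model with interior solutions can be reproduced inside the one-sector model, at the same discount factor and with any given technology (Theorem 2). Only the utility function of the most patient class has to be chosen. The reproduction holds on an interval of stocks. It is exact with one consumer and asymptotic when less patient consumers are present. In particular, the chaos found by Sorger requires neither strong impatience nor a special technology.

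Third, when the patient class has a large enough welfare weight, chaos survives the presence of the other consumers. Hence convergence for all preferences and weights is equivalent to $\theta=0$ (Theorem 3).

Supermodularity is not available at this level of generality. For the first result we use the law of demand, and the fact that the rich can consume without bound but cannot take more than one unit of leisure. For the second we use the linearity of the technology along the ray on which the capital–labor ratio is at the modified golden rule. Perturbing prices by $\varepsilon$ yields concavity of order $\varepsilon$, while leaving the ray costs only order $\varepsilon^2$. The resulting utility functions are built for the purpose, and we make no claim about their empirical plausibility. Decreasing returns are not treated.

Section 2 sets out the economy. Section 3 studies the planner's problem and introduces the policy functions to be reproduced. The main results are in Section 4, and two technical proofs are in the appendices.

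## 2. The model

Consumers form a probability space $(I,\mathcal I,\nu)$, and aggregates are measured per head. An economy with $m$ consumers corresponds to the uniform measure on $\{1,\dots,m\}$. In period $t$, consumer $i$ has consumption $c_{i,t}\ge0$ and leisure $l_{i,t}\in[0,1]$. His lifetime utility is

$$\sum_{t=0}^\infty \beta_i^t u^i(c_{i,t},l_{i,t}).$$

The maps $i\mapsto\beta_i$ and $i\mapsto u^i(c,l)$ are measurable, and $0<\beta_i\le\beta:=\operatorname{ess\,sup}_i\beta_i<1$. Let

$$I_1=\{i:\beta_i=\beta\},\qquad I_2=I\setminus I_1,\qquad \theta=\nu(I_1).$$

The period utilities $u^i:\mathbb R^2_+\to\mathbb R$ satisfy the first three assumptions of Le Van et al. (2007). Nothing is assumed about income effects.

**Assumption U1.** $u^i$ is continuous, nondecreasing and concave. On $\mathbb R^2_{++}$ it is strictly increasing in each argument and strictly concave.

**Assumption U2.** $u^i(0,0)=0$.

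**Assumption U3.** $u^i$ is $C^2$ on $\mathbb R^2_{++}$, with $u^i_c(0+,l)=+\infty$ for $l>0$ and $u^i_l(c,0+)=+\infty$ for $c>0$.

Capital depreciates at the rate $\delta\in(0,1]$. The production function $F:\mathbb R^2_+\to\mathbb R_+$ satisfies:

**Assumption F1.** $F$ is continuous, nondecreasing, concave and homogeneous of degree one.

**Assumption F2.** $F$ is $C^2$ on $\mathbb R^2_{++}$, with $F_{kk}<0$, $F_k(0+,1)=+\infty$, $F_k(+\infty,1)=0$ and $F_L(1,0+)=+\infty$.

We use the notation

$$f(k,L)=F(k,L)+(1-\delta)k,\qquad \varphi(x)=f(x,1),\qquad w(x)=\varphi(x)-x\varphi'(x).$$

Then $\varphi'>0>\varphi''$, and the wage $w(x)$ is positive, increasing and unbounded. Define the modified golden rule $k^*$ and the maximal sustainable stock $\bar k>0$ by

$$\beta\varphi'(k^*)=1,\qquad \varphi(\bar k)=\bar k .$$

Since $\varphi(x)/x>\varphi'(x)$, we have $\varphi(k^*)/k^*>1/\beta$, $k^*<\bar k$ and $\varphi'(\bar k)<1$.

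A path is feasible from $k_0$ if its allocations are measurable and, for all $t$,

$$k_{t+1}\ge0,\qquad C_t+k_{t+1}\le f(k_t,L_t),\qquad\text{where } C_t=\int c_{i,t}\,d\nu,\quad L_t=1-\int l_{i,t}\,d\nu .$$

Along such a path $k_t$ and $C_t$ are at most $\max\{k_0,\bar k\}$, and $\limsup k_t\le\bar k$.

## 3. Planner's problem

Given measurable welfare weights $\lambda_i>0$ and $k_0>0$, the planner chooses a feasible path to solve

$$\max\ \sum_{t=0}^\infty\int\lambda_i\beta_i^t u^i(c_{i,t},l_{i,t})\,d\nu. \tag{P}$$

An infinite population calls for an integrability condition.

**Assumption UI.** For every $K>0$, the functions $i\mapsto\lambda_iu^i(c_i,1)$, where $c_i\ge0$ and $\int c_i\,d\nu\le K$, form a uniformly integrable family.

**Remark 1.** Assumption UI is automatic in finite economies. It also holds if $\lambda_iu^i(c,1)\le A(1+c^\gamma)$ for constants $A$ and $\gamma\in(0,1)$. It can be checked separately on $I_1$ and $I_2$.

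Assumptions U1–U3, F1–F2 and UI are maintained throughout.

### 3.1. Preliminary results

**Proposition 1.** *Problem (P) has a solution, unique up to null sets, and each $k_t$ is a continuous function of $k_0>0$. Along the solution, $k_t>0$ and $L_t>0$. Put $x_t=k_t/L_t$, $R_t=\varphi'(x_t)$ and $w_t=w(x_t)$. There are prices $q_t>0$ such that, for all $t$ and almost all $i$,*

$$(c_{i,t},l_{i,t})\ \text{ maximizes }\ \lambda_i\beta_i^tu^i(c,l)-q_t(c+w_tl)\ \text{ on }\mathbb R_+\times[0,1], \tag{1}$$

$$C_t+k_{t+1}=f(k_t,L_t),\qquad q_t=q_{t+1}R_{t+1}, \tag{2}$$

$$q_tk_{t+1}\to0. \tag{3}$$

*Proof.* See Appendix A. ∎

From date $t$ on, the planner faces Problem (P) with weights $\lambda_i\beta_i^t$. There are thus continuous policy functions $h_t:(0,\infty)\to(0,\infty)$ with $k_{t+1}=h_t(k_t)$.

Let $\mu_{i,t}=q_t/(\lambda_i\beta_i^t)$. By (1), consumer $i$ maximizes $u^i(c,l)-\mu_{i,t}(c+w_tl)$ at date $t$. By (2),

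$$\mu_{i,t}=\beta_iR_{t+1}\,\mu_{i,t+1}. \tag{4}$$

**Lemma 1.** *Let $s$ and $t$ be two dates, in either order, with $\mu_{i,t}\ge(1+\gamma)\mu_{i,s}$ for some $\gamma>0$. Then*

$$c_{i,t}-c_{i,s}\le\Big(w_t+\frac{|w_t-w_s|}{\gamma}\Big)|l_{i,t}-l_{i,s}| .$$

*Proof.* Compare each of the two bundles with the other in (1) and add. This gives the law of demand

$$(\mu_{i,t}-\mu_{i,s})(c_{i,t}-c_{i,s})+(\mu_{i,t}w_t-\mu_{i,s}w_s)(l_{i,t}-l_{i,s})\le0 .$$

The second coefficient equals $(\mu_{i,t}-\mu_{i,s})w_t+\mu_{i,s}(w_t-w_s)$. Divide by $\mu_{i,t}-\mu_{i,s}\ge\gamma\mu_{i,s}$. ∎

**Lemma 2.**

*(i) If $0<b<\beta$, then $q_t/b^t\to\infty$.*

*(ii) Let $0<b\le\beta$ satisfy $q_t/b^t\to\infty$, and let $N=\{i:\beta_i\le b\}$. Along any subsequence on which $x_t$ is bounded away from zero, $c_{i,t}+l_{i,t}\to0$ almost everywhere on $N$, and $\int_N(c_{i,t}+l_{i,t})\,d\nu\to0$.*

*Proof.* (i) Suppose that $q_t/b^t$ is bounded along a subsequence. Along it, $\mu_{i,t}\to0$ on the set $P=\{i:\beta_i>b\}$, which has positive measure. We may assume that either $w_t$ is bounded or $w_t\to\infty$. In the second case $L_t\to0$, so we may also assume that $l_{i,t}\to1$ almost everywhere.

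Take $i\in P$ outside the exceptional null sets, and suppose that $(c_{i,t},l_{i,t})$ has a finite limit point $(c,l)$ along this subsequence. In (1), compare the optimal bundle with $(c+1,1)$ in the first case, and with $(c_{i,t}+1,l_{i,t})$ in the second. In the limit $u^i(c,l)\ge u^i(c+1,1)$, which contradicts U1. So $c_{i,t}\to\infty$ almost everywhere on $P$. By Fatou's lemma $C_t\to\infty$, which is infeasible.

(ii) We may assume $\nu(N)>0$. On $N$ we have $\mu_{i,t}/\mu_{i,0}\ge q_t/(q_0b^t)\to\infty$. Assumptions U1 and U2 give $u^i(c,l)\le(1+c)u^i(1,1)$ for $l\le 1$. Comparison with the bundle $(0,0)$ therefore yields

$$\mu_{i,t}(c_{i,t}+w_tl_{i,t})\le(1+c_{i,t})u^i(1,1).$$

Since $w_t$ is bounded away from zero, $c_{i,t}$ and $l_{i,t}$ tend to zero. By bounded convergence $\int_Nl_{i,t}\,d\nu\to0$. Hence $\liminf L_t\ge\nu(N)$, and $w_t$ is bounded along the subsequence. For large $t$, Lemma 1 with $s=0$ and $\gamma=1$ gives $c_{i,t}\le c_{i,0}+2w_t+w_0$ on $N$. Dominated convergence completes the proof. ∎

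### 3.2. Admissible policy functions

All intervals below are nondegenerate. Let $J$ be a compact interval. We call a $C^1$ map $h:J\to J$ *$\beta$-admissible* if there are a $C^2$ function $S:J\to\mathbb R$ and $\alpha>0$ such that

$$D(\tilde k,k)-\beta D(h(\tilde k),h(k))\ge\alpha(\tilde k-k)^2\qquad\text{for all }k,\tilde k\in J, \tag{5}$$

where $D(\tilde k,k)=S(k)+S'(k)(\tilde k-k)-S(\tilde k)$. This is a strong form of the rationalizability inequality of Mitra and Sorger (1999a). It is preserved by affine changes of the state variable.

Parts (i) and (ii) of the next lemma are essentially theirs. Part (iii) is a smooth version of the square root construction of interval dynamics (see Štefan, 1977).

**Lemma 3.**

*(i) A $C^1$ map $h:J\to J$ with $\beta\max|h'|^2<1$ is $\beta$-admissible.*

*(ii) Consider the problem of maximizing $\sum\beta^tv(k_t,k_{t+1})$ subject to $(k_t,k_{t+1})\in\Omega$. Assume that $\Omega\subset\mathbb R^2$ is convex, $v$ is differentiable on $\operatorname{int}\Omega$, and $v(k,y)+\alpha k^2$ is concave for some $\alpha>0$. Suppose that the optimal policy restricts to a $C^1$ map $h:J\to J$ with graph in $\operatorname{int}\Omega$, and that the value function is $C^2$ near $J$. Then $h$ is $\beta$-admissible.*

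*(iii) Let $g:[0,1]\to[0,1]$ be $C^1$, and let $n=2^j$, $j\ge1$, satisfy $\beta^n\max|g'|^2<1$. There are a $\beta$-admissible map $h:J\to\operatorname{int}J$ and an interval $J_0\subset J$ such that $h^n$ maps $J_0$ into itself and is affinely conjugate to $g$ there.*

*Proof.* (i) Take $S(k)=-k^2$, so that $D(\tilde k,k)=(\tilde k-k)^2$.

(ii) Let $S$ be the value function. The function $v(k,y)+\beta S(y)-S(k)$ is nonpositive and vanishes on the graph of $h$. Hence $\nabla v(k,y)=(S'(k),-\beta S'(y))$ when $y=h(k)$. With $\tilde y=h(\tilde k)$, strong concavity gives

$$v(\tilde k,\tilde y)\le v(k,y)+S'(k)(\tilde k-k)-\beta S'(y)(\tilde y-y)-\alpha(\tilde k-k)^2 .$$

Substituting the Bellman equation for both values of $v$ gives (5).

(iii) We first take one square root. Let $s>1$ and $\max|g'|<s^2$, and choose $\sigma\in(1,s)$ with $\max|g'|\le\sigma^2$. For small $\tau>0$ put

$$h(x)=1-\sigma x\ \text{ on }[0,\tau],\qquad h(x)=\tau g\Big(\frac{1-x}{\sigma\tau}\Big)\ \text{ on }[1-\sigma\tau,1].$$

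Then $|h'|\le\sigma$ on both pieces, and $h^2(x)=\tau g(x/\tau)$ on $[0,\tau]$.

As $\tau\to0$, the slope of the chord across the gap between the pieces tends to $-1\in(-s,s)$. For small $\tau$ we can therefore extend $h$ to a bounded $C^1$ function on $\mathbb R$ with $|h'|<s$. Restrict it to a compact interval whose interior contains $[0,1]$ and $h(\mathbb R)$.

Now repeat this step $j$ times, rescaling the interval each time, with $s=\beta^{-n/4},\beta^{-n/8},\dots,\beta^{-1/2}$. The last map satisfies (i). ∎

By a *smooth, strongly concave one-state model with interior solutions* we mean a model as in (ii). Santos (1991) gives conditions on primitives for the required differentiability.

We also need to recover a utility function from a curve of bundles and prices.

**Lemma 4.** *Let $z,\pi:J\to\mathbb R^2_{++}$ and $U:J\to\mathbb R$ be $C^1$. Suppose that, for some $a>0$,*

$$U(\tilde k)\le U(k)+\pi(k)\cdot(z(\tilde k)-z(k))-a(\tilde k-k)^2\qquad\text{for all }k,\tilde k\in J. \tag{6}$$

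*Then there is a function $u$ satisfying U1–U3 with $\nabla u(z(k))=\pi(k)$ on $J$. It has the form*

$$u(c,l)=u_0(c,l)+\gamma(\sqrt c+\sqrt l), \tag{7}$$

*where $\gamma>0$ and $u_0$ is $C^2$, concave, nondecreasing and bounded on $\mathbb R^2_+$.*

*Proof.* See Appendix B. ∎

## 4. Long-run equilibrium dynamics

We begin with the restriction that holds whatever the preferences.

**Theorem 1.** *There is a constant $M$, depending only on $f$ and $\beta$, such that every optimal path from $k_0>0$ satisfies*

$$\limsup_{t\to\infty}|k_t-k^*|\le M\theta .$$

*If $\theta=0$, then $k_t\to k^*$, $L_t\to1$ and $C_t\to\varphi(k^*)-k^*$, while $(c_{i,t},l_{i,t})\to(0,0)$ for almost every $i$.*

*Proof.* We show that, at late dates, a capital–labor ratio which moves far enough from $k^*$ cannot come back. We also show that it cannot stay away forever.

*Step 1: Constants.* Let $X=4\bar k$. Choose $d_0\in(0,k^*/4]$ with $\varphi'(k^*+2d_0)>1$, and put

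$$e=\min\{\varphi'(k^*+2d_0)-1,\ \varphi'(X)\}\in(0,1).$$

Since $\varphi''<0$, there is $a>0$ such that, for $0<d\le d_0$,

$$\beta\varphi'(k^*-d)>1+ad,\qquad \beta\varphi'(k^*+d)<\frac1{1+ad}. \tag{8}$$

The function $w$ is bounded on $(0,X]$ and $C^1$ on $[k^*/4,X]$. So there is $A$ with $w(y)-w(x)\le A(y-x)$ whenever $0<x<y\le X$ and $y\ge k^*/2$. Put

$$B=w(X)+A/a,\qquad M_1=(2X+2B+1)/e .$$

These constants depend only on $f$ and $\beta$.

Let $0<d\le d_0$, $0<x\le k^*+d$ and $k^*/2\le y\le X$, and suppose that $r=(y-x)/d\ge1$. Then

$$w(y)+\frac{w(y)-w(x)}{ad}\le Br,\qquad \varphi(y)-\varphi(x)\ge d+erd. \tag{9}$$

The second inequality holds because $\varphi'\ge1+e$ on $[x,x+d]$ and $\varphi'\ge e$ on $[x+d,y]$.

If $M_1\theta\ge d_0$, then $\limsup|k_t-k^*|\le\bar k\le(\bar kM_1/d_0)\theta$. We may therefore assume $M_1\theta<d_0$. Fix $d\in(M_1\theta,d_0]$ and let $\eta=d/M_1$. Then

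$$\theta<\eta<\tfrac12,\qquad ed=(2X+2B+1)\eta .$$

Choose $b<\beta$ so close to $\beta$ that $b\varphi'(k^*-d)\ge1+ad$ and the set $P=\{i:\beta_i>b\}$ has measure less than $\eta$. Let $N=I\setminus P$. By Lemma 2 there is $T$ such that, for $t\ge T$, we have $k_t\le2\bar k$ and

$$x_t\ge k^*/2\quad\Longrightarrow\quad 1-L_t\le\eta\ \text{ and }\ \int_Nc_{i,t}\,d\nu\le\eta. \tag{10}$$

In particular $x_t\le X$ for $t\ge T$. Write $f_t=f(k_t,L_t)=L_t\varphi(x_t)$. We always have $k_t\le x_t$ and $f_t\le\varphi(x_t)$. Since $\varphi(X)\le X$, for $t\ge T$ we also have

$$x_t\ge k^*/2\quad\Longrightarrow\quad k_t\ge x_t-X\eta\ \text{ and }\ f_t\ge\varphi(x_t)-X\eta. \tag{11}$$

*Step 2: Eventually $x_t>k^*-2d$.* Suppose that $T\le s<t$ and

$$x_s\ge k^*-d,\qquad x_{s+1},\dots,x_t<k^*-d,\qquad x_t\le k^*-2d .$$

We claim that $x_{t+1}\le k^*-2d$.

Let $r=(x_s-x_t)/d\ge1$. For $i\in P$, (4) gives $\mu_{i,s}\ge(1+ad)\mu_{i,t}$. By Lemma 1 and (9), $c_{i,s}-c_{i,t}\le Br$ on $P$. Using (10) at date $s$ for the consumers in $N$, we get $C_s-C_t\le(Br+1)\eta$. Therefore, by (2), (9) and (11),

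$$k_{s+1}-k_{t+1}=f_s-f_t-(C_s-C_t)\ge d+erd-(X+Br+1)\eta\ge d+X\eta .$$

Since $k_{s+1}\le x_{s+1}<k^*-d$, it follows that $k_{t+1}<k^*-2d-X\eta$. If $x_{t+1}\ge k^*/2$, the claim follows from (11). Otherwise it follows from $k^*/2\le k^*-2d$.

Next, $x_t<k^*-d$ cannot hold for all large $t$. If it did, (2) would eventually give $q_{t+1}\le bq_t$, contrary to Lemma 2(i).

So there is $T_1\ge T$ with $x_{T_1}\ge k^*-d$. Suppose that $x_t\le k^*-2d$ for some $t>T_1$, and let $s$ be the last earlier date with $x_s\ge k^*-d$. Applying the claim repeatedly with this $s$ gives $x_\tau\le k^*-2d$ for all $\tau\ge t$, which we have just excluded. Hence $x_t>k^*-2d\ge k^*/2$ for all $t\ge T_1$, and the conclusions of (10) and (11) hold from $T_1$ on.

*Step 3: Eventually $x_t<k^*+2d$.* Suppose that $T_1\le s<t$ and

$$x_s\le k^*+d,\qquad x_{s+1},\dots,x_t>k^*+d,\qquad x_t\ge k^*+2d .$$

Let $r=(x_t-x_s)/d\ge1$. By (4) and (8), $\mu_{i,t}\ge(1+ad)\mu_{i,s}$ for every $i$. Lemma 1, (9) and (10) give

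$$C_t-C_s\le Br\int|l_{i,t}-l_{i,s}|\,d\nu\le2Br\eta .$$

Consequently

$$k_{t+1}-k_{s+1}\ge d+erd-(X+2Br)\eta\ge d+X\eta .$$

By (11), $k_{s+1}>k^*+d-X\eta$. Thus $x_{t+1}\ge k_{t+1}\ge k^*+2d$.

As in Step 2, it remains to exclude that $x_t>k^*+d$ for all large $t$. In that case $q_t/\beta^t\to\infty$ by (2) and (8). Lemma 2(ii), applied with $\beta$ in place of $b$, gives $C_t\to0$ and $L_t\to1$. Hence $x_{t+1}-\varphi(x_t)\to0$, so $\liminf x_t$ is a positive fixed point of $\varphi$, namely $\bar k$. Since $\varphi'(\bar k)<1$, the prices $q_t$ eventually increase, while $\liminf k_t=\bar k$. This contradicts (3).

*Step 4: Conclusion.* For large $t$ we have $|x_t-k^*|<2d$ and $1-L_t\le d/M_1$. Moreover,

$$|k_t-k^*|\le|x_t-k^*|+(1-L_t)k^*.$$

Letting $d$ decrease to $M_1\theta$ proves the bound with $M=\max\{2M_1+k^*,\ \bar kM_1/d_0\}$.

If $\theta=0$, the same estimates give $x_t\to k^*$ and $L_t\to1$, and (2) gives the limit of $C_t$. The statement about individuals follows from Lemma 2 with a sequence of numbers $b$ increasing to $\beta$. ∎

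**Remark 2.** The proof uses optimality only through the competitive conditions (1)–(3). With $m$ consumers of whom exactly one is the most patient, the bound is $M/m$. If $\theta=0$, aggregate consumption has a positive limit, yet almost every consumer's own consumption vanishes. Consumption passes to ever smaller groups of ever more patient people.

We now turn to the behavior that is possible when $\theta>0$.

**Theorem 2.** *Let $\theta>0$ and let $J\subset((1-\theta)k^*,k^*)$ be a compact interval. Let $h:J\to J$ be $\beta$-admissible, with*

$$h(k)<k\varphi(k^*)/k^*\quad\text{on }J. \tag{12}$$

*There is a utility function $u$, satisfying U1–U3 and depending only on $f,\beta,\theta$ and $h$, with the following properties. Give all members of $I_1$ the utility $u$ and a common weight $\Lambda>0$. Give the members of $I_2$ any fixed utilities and weights satisfying U1–U3 and UI. Then:*

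*(i) If $\theta=1$, then $h_t=h$ on $J$ for every $t$.*

*(ii) For every $\Lambda$, $\max_J|h_t-h|\to0$ as $t\to\infty$.*

*(iii) $\sup_t\max_J|h_t-h|\to0$ as $\Lambda\to\infty$.*

Condition (12) keeps consumption positive. It is automatic if $J\subset(\beta k^*,k^*)$, because $\varphi(k^*)/k^*>1/\beta$. Thus every $\beta$-admissible map has an affine copy to which the theorem applies.

*Proof.* *Step 1: Prices and quantities.* Take $S$ and $\alpha$ from (5). For small $\varepsilon>0$ and $k\in J$ define

$$H(k)=k+\varepsilon S(k),\qquad p(k)=H'(k),\qquad q(k)=\beta p(h(k)),\qquad R(k)=\frac{p(k)}{q(k)},$$

$$x(k)=(\varphi')^{-1}(R(k)),\qquad L(k)=\frac{k}{x(k)},\qquad C(k)=f(k,L(k))-h(k).$$

These functions are $C^1$. Uniformly on $J$ we have $R=1/\beta+O(\varepsilon)$ and $R'=O(\varepsilon)$. Hence

$$x=k^*+O(\varepsilon),\qquad x'=O(\varepsilon). \tag{13}$$

For small $\varepsilon$, the position of $J$ gives $1-\theta<L(k)<1$, and (12) gives $C(k)>0$. Put

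$$z(k)=\frac{(C(k),\,1-L(k))}{\theta},\qquad \pi(k)=q(k)\,\big(1,w(x(k))\big),\qquad U(k)=\frac{H(k)-\beta H(h(k))}{\theta}.$$

Then $z(k)\in(0,\infty)\times(0,1)$ and $\pi(k)\in\mathbb R^2_{++}$.

*Step 2: The utility function.* Fix $k,\tilde k\in J$. Write $y=h(k)$ and $w=w(x(k))$, omit the argument $k$ elsewhere, and mark values at $\tilde k$ with a tilde. Constant returns give

$$C-wL=Rk-y,\qquad \tilde C-w\tilde L=R\tilde k-\tilde y-G, \tag{14}$$

where

$$G=\tilde L\,\big[\varphi(x)+\varphi'(x)(\tilde x-x)-\varphi(\tilde x)\big].$$

By (13), $qG\le A_1\varepsilon^2(\tilde k-k)^2$ for a constant $A_1$ independent of $k$, $\tilde k$ and small $\varepsilon$. From (14),

$$\theta\,\pi\cdot(\tilde z-z)=p(k)(\tilde k-k)-\beta p(y)(\tilde y-y)-qG .$$

From the definition of $H$,

$$\theta(\tilde U-U)=p(k)(\tilde k-k)-\beta p(y)(\tilde y-y)-\varepsilon\big[D(\tilde k,k)-\beta D(\tilde y,y)\big].$$

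Subtracting and using (5), we obtain

$$\theta\big[U+\pi\cdot(\tilde z-z)-\tilde U\big]\ge(\alpha\varepsilon-A_1\varepsilon^2)(\tilde k-k)^2 .$$

Fix $\varepsilon$ so small that the last coefficient is positive, and let $u$ be the function supplied by Lemma 4. By (7) and Remark 1, the resulting economy satisfies UI.

*Step 3: The less patient consumers.* Let

$$E_t=\sup\Big\{\int_{I_2}\lambda_i(\beta_i/\beta)^tu^i(c_i,1)\,d\nu:\ c_i\ge0,\ \int c_i\,d\nu\le\bar k\Big\},\qquad \rho=\frac{E_t}{\Lambda(1-\beta)} .$$

The sequence $E_t$ is finite and nonincreasing. It tends to zero by UI, because $(\beta_i/\beta)^t\to0$ on $I_2$.

Fix $t$ and $k\in J$. Consider the optimal path from stock $k$ at date $t$, and number its periods $j=0,1,\dots$. Denote its stocks by $k_j$ and its bundles by $z_{i,j}=(c_{i,j},l_{i,j})$. Thus $k_0=k$ and $k_1=h_t(k)$.

Let $\hat k_j=h^j(k)$, and mark the values at $\hat k_j$ of the functions of Step 1 with a hat. It is feasible to follow the stocks $\hat k_j$, giving $\hat z_j$ to the members of $I_1$ and $(0,0)$ to everybody else. After division by $\Lambda\beta^t$, the welfare of $I_2$ along the optimal path is at most $\rho$. Optimality therefore implies

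$$\sum_{j\ge0}\beta^j\int_{I_1}\big[u(\hat z_j)-u(z_{i,j})\big]\,d\nu\le\rho. \tag{15}$$

*Step 4: Value losses.* We use the value loss method (see McKenzie, 1986). Since $\nabla u(\hat z_j)=\hat\pi_j$, both integrands in

$$\Delta_j=\int_{I_1}\big[u(\hat z_j)+\hat\pi_j\cdot(z_{i,j}-\hat z_j)-u(z_{i,j})\big]\,d\nu+\int_{I_2}\hat\pi_j\cdot z_{i,j}\,d\nu$$

are nonnegative. Concavity and constant returns give $f(k_j,L_j)\le\hat R_jk_j+w(\hat x_j)L_j$. Together with the first identity in (14), this yields

$$\begin{aligned}\Delta_j-\int_{I_1}\big[u(\hat z_j)-u(z_{i,j})\big]\,d\nu&=\hat\pi_j\cdot\big((C_j,1-L_j)-\theta\hat z_j\big)\\&\le\hat p_j(k_j-\hat k_j)-\beta\hat p_{j+1}(k_{j+1}-\hat k_{j+1}).\end{aligned}$$

Multiply by $\beta^j$ and sum. The right side telescopes to zero, because $k_0=\hat k_0$ and the sequences are bounded. By (15), $\Delta_0\le\rho$.

Write $z(k)=(\hat c,\hat l)$. By (7), the first integrand in $\Delta_0$ is at least

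$$\frac{\gamma(\sqrt{c_{i,0}}-\sqrt{\hat c})^2}{2\sqrt{\hat c}}+\frac{\gamma(\sqrt{l_{i,0}}-\sqrt{\hat l})^2}{2\sqrt{\hat l}} .$$

We have $|c-\hat c|\le(\sqrt c-\sqrt{\hat c})^2+2\sqrt{\hat c}\,|\sqrt c-\sqrt{\hat c}|$, and likewise for $l$. On $J$, the function $z$ is bounded and both components of $\pi$ are bounded away from zero. The Cauchy–Schwarz inequality thus gives

$$|C_0-C(k)|+|L_0-L(k)|\le A_2(\rho+\sqrt\rho),$$

with $A_2$ independent of $k$, $t$ and $\Lambda$.

Finally, $h_t(k)=f(k,L_0)-C_0$ and $h(k)=f(k,L(k))-C(k)$, and $f$ is uniformly continuous on $J\times[0,1]$. Hence $\max_J|h_t-h|$ tends to zero with $\rho$, and vanishes if $\rho=0$. All three assertions follow. ∎

**Corollary 1.** *Consider an economy with one consumer, any technology satisfying F1–F2, and any $\beta\in(0,1)$.*

*(i) For every smooth, strongly concave one-state model with interior solutions and discount factor $\beta$, there is a utility function satisfying U1–U3 whose optimal policy is, on an invariant interval, affinely conjugate to the policy $h:J\to J$ of that model.*

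*(ii) Let $g:[0,1]\to[0,1]$ be $C^1$ and let $n=2^j$, $j\ge0$, satisfy $\beta^n\max|g'|^2<1$. There is a utility function satisfying U1–U3 for which the $n$-th iterate of the optimal policy is affinely conjugate to $g$ on some interval.*

*Proof.* Combine Lemma 3 with Theorem 2(i). ∎

**Example 1.** Take $F(k,L)=k^{1/3}L^{2/3}$, $\delta=0.1$, $\beta=0.96$ and $g(x)=4x(1-x)$. Since $16\beta^{128}<1$, there is a utility function for which the rescaled capital stock, observed every 128 periods, follows the logistic map exactly. For almost every initial stock in an interval, these observations have an absolutely continuous limit distribution. A long sampling period is to be expected, since Montrucchio and Sorger (1996) bound the topological entropy of optimal policies in terms of the discount rate.

**Remark 3.** The order $\theta$ in Theorem 1 cannot be improved. Let

$$\max\{1-\theta,\beta\}k^*<k_a<k_b<k^*.$$

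For small $\tau>0$ there is a nonincreasing $C^1$ map $h$ on $J=[k_a-\tau,k_b+\tau]$ which equals $k_b$ within $\tau$ of $k_a$, equals $k_a$ within $\tau$ of $k_b$, and satisfies $\beta\max|h'|^2<1$. By Theorem 2(iii), for large $\Lambda$ a path starting within $\tau$ of $k_a$ alternates between these two neighborhoods. By Theorem 2(ii) it converges to the cycle $\{k_a,k_b\}$. Permanent fluctuations of any amplitude below $\min\{\theta,1-\beta\}k^*$ are therefore possible.

We can now characterize the populations that have a turnpike for all preferences.

**Theorem 3.** *Fix a technology satisfying F1–F2 and a population with its discount factors. The following are equivalent:*

*(a) $\theta=0$.*

*(b) For all utilities and weights satisfying U1–U3 and UI, the optimal capital path from every $k_0>0$ converges.*

*(c) For all such utilities and weights, the optimal capital paths from any two positive stocks satisfy $k_t-\tilde k_t\to0$.*

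*More precisely, let $\theta>0$. There are a utility function $u$ satisfying U1–U3, an integer $n$ and disjoint compact intervals $B_0,B_1\subset(0,k^*)$ with the following property. Fix any utilities and weights on $I_2$ satisfying U1–U3 and UI. Give the members of $I_1$ the utility $u$ and a sufficiently large common weight. Then, for every sequence $\omega\in\{0,1\}^{\mathbb N}$, some optimal path has $k_{jn}\in B_{\omega_j}$ for all $j\ge0$.*

*Proof.* Theorem 1 shows that (a) implies (b) and (c). The last assertion shows that both fail when $\theta>0$: take an alternating sequence for (b), and the two constant sequences for (c). It remains to prove that assertion.

Apply Lemma 3(iii) to $g(x)=\cos^2(5\pi x/2)$. Move the resulting map $h:J\to\operatorname{int}J$ into $(\max\{1-\theta,\beta\}k^*,k^*)$ by an affine change of variable, and take $u$ from Theorem 2. Let $B_0,B_1\subset\operatorname{int}J_0$ correspond to $[1/5,2/5]$ and $[3/5,4/5]$. The map $h^n$ sends the two endpoints of each of these intervals to the two endpoints of $J_0$.

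By Theorem 2(iii), every $h_t$ maps $J$ into itself when $\Lambda$ is large. Moreover, the continuous maps

$$g_j=h_{jn+n-1}\circ\dots\circ h_{jn}$$

tend to $h^n$ on $J$ as $\Lambda\to\infty$, uniformly in the argument and in $j$. For large $\Lambda$, the Intermediate Value Theorem therefore shows that $g_j(B_0)$ and $g_j(B_1)$ both contain $B_0\cup B_1$, for every $j$.

Given $\omega$ and an integer $T$, consider the set of initial stocks for which $k_{jn}\in B_{\omega_j}$ for all $j\le T$. It is compact. It is nonempty, as one sees by choosing preimages backward from $B_{\omega_T}$. These sets decrease with $T$, and any point of their intersection has the required property. ∎

**Remark 4.** If $\omega$ is not eventually periodic, the corresponding path is not asymptotically periodic. Theorem 3 applies to every finite economy. If one consumer is more patient than all the others, the convergence result of Le Van et al. (2007) can thus fail even though all the others have utility $\sqrt c+\sqrt l$. By Theorem 1, the size of the failure is at most proportional to that consumer's share of the time endowment, however wealthy he is.

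## Appendix A. Proof of Proposition 1

Let $W_t(k)$ be the supremum of the welfare obtained from date $t$ on, discounted to date $0$, when the stock at date $t$ is $k\ge0$. This function is nonnegative and concave. By UI it is at most a constant times $\beta^t$ on bounded sets.

*Step 1: Existence.* Let $k_0^n\to k_0>0$, and take a feasible path from each $k_0^n$. Passing to a subsequence, assume $k_t^n\to k_t$ for every $t$.

The theorem of Komlós (1967) states that an $L^1$-bounded sequence on a finite measure space has a subsequence whose Cesàro means, and those of all its further subsequences, converge almost everywhere to one integrable function. Apply it to consumption and then to leisure on $I\times\mathbb N$, giving date $t$ the mass $2^{-t}$.

The means are feasible because $f$ is concave. Their limit is feasible from $k_0$, with stocks $k_t$, by Fatou's lemma and bounded convergence. By UI, Vitali's theorem and discounting, the welfare of the means converges to the welfare of the limit. By concavity, this is at least the lower limit of the welfare of the original paths. Taking $k_0^n=k_0$ and a maximizing sequence proves existence.

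*Step 2: Prices.* We follow the induction of Weitzman (1973). Fix any solution, and let $p_0$ be a supergradient of $W_0$ at $k_0$. Suppose that $p_t$ is a supergradient of $W_t$ at $k_t$. By the principle of optimality, the date $t$ variables of the solution maximize

$$\int\lambda_i\beta_i^tu^i(c_i,l_i)\,d\nu+W_{t+1}(y)-p_tk$$

over $k,L,y\ge0$ and integrable allocations in $\mathbb R_+\times[0,1]$, subject to

$$\int c_i\,d\nu+y\le f(k,L),\qquad L+\int l_i\,d\nu\le1 .$$

Slater's condition holds, so these two constraints have Kuhn–Tucker multipliers $q_t\ge0$ and $\xi_t\ge0$. The Lagrangian separates, and we obtain:

(A1) For almost every $i$, $(c_{i,t},l_{i,t})$ maximizes $\lambda_i\beta_i^tu^i(c,l)-q_tc-\xi_tl$. Otherwise some rational bundle would do better on a set of positive measure.

(A2) $(k_t,L_t)$ maximizes $q_tf(k,L)-p_tk-\xi_tL$ on $\mathbb R^2_+$.

(A3) $q_t$ is a supergradient of $W_{t+1}$ at $k_{t+1}$.

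Setting $p_{t+1}=q_t$ continues the induction.

Suppose that $q_t=0$. Then a maximizer in (A1) can be taken to have $c>0$. By U3 it has $l>0$, and it is improved by raising $c$. This contradiction shows that $q_t>0$, so the resource constraint binds.

By (A2) and the Inada conditions in F2, $k_t$ and $L_t$ are either both positive or both zero. In the second case almost every consumer receives $(0,1)$, which contradicts (A1) and U3. So both are positive, and (A2) gives $p_t=q_tR_t$ and $\xi_t=q_tw_t$. This proves (1) and (2). Finally, (A3) gives

$$0\le q_tk_{t+1}\le W_{t+1}(k_{t+1})-W_{t+1}(0)\to0 .$$

*Step 3: Uniqueness and continuity.* By (1) and U3, almost every optimal bundle is either $(0,0)$ or strictly positive. The open segment between two distinct bundles of this kind lies in $\mathbb R^2_{++}$, where $u^i$ is strictly concave. If two solutions had different bundles on a set of positive measure, their average would therefore be strictly better. By (2), the stocks are unique as well.

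Now apply Step 1 to the optimal paths from $k_0^n\to k_0$. The concave function $W_0$ is continuous at $k_0>0$, so every subsequential limit of the capital paths is optimal from $k_0$. Uniqueness gives continuity. ∎

## Appendix B. Proof of Lemma 4

We combine Whitney's extension theorem with a lower envelope as in Afriat (1967) and a smoothing argument of the kind used by Ghomi (2002).

Whitney's (1934) theorem is needed in the following form. Let $Z\subset\mathbb R^2$ be compact, and let $U$, $\pi$, $Q$ be continuous on $Z$, with scalar, vector and symmetric matrix values. Suppose that, uniformly for $\zeta,\tilde\zeta\in Z$ as $\Delta=\tilde\zeta-\zeta\to0$,

$$\pi(\tilde\zeta)-\pi(\zeta)-Q(\zeta)\Delta=o(|\Delta|),$$

$$U(\tilde\zeta)-U(\zeta)-\pi(\zeta)\cdot\Delta-\tfrac12\Delta^TQ(\zeta)\Delta=o(|\Delta|^2).$$

Then some $\Phi\in C^2(\mathbb R^2)$ has value $U$, gradient $\pi$ and Hessian $Q$ on $Z$.

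*Step 1: A local utility function.* Inequality (6) implies $U'=\pi\cdot z'$. Adding it to the inequality with $k$ and $\tilde k$ exchanged gives

$$(\pi(\tilde k)-\pi(k))\cdot(z(\tilde k)-z(k))\le-2a(\tilde k-k)^2 .$$

Hence $\pi'\cdot z'\le-2a$. Since $\pi$ is Lipschitz, $z$ also has a Lipschitz inverse on $Z=z(J)$. Let $n(k)$ be a continuous unit vector orthogonal to $z'(k)$, and put

$$Q(k)=\frac{\pi'(k)\pi'(k)^T}{\pi'(k)\cdot z'(k)}-n(k)n(k)^T .$$

This matrix is continuous in $k$ and satisfies $Qz'=\pi'$. It is negative definite, because no nonzero vector is orthogonal to both $n$ and $\pi'$.

The first remainder in Whitney's theorem equals

$$r(\tilde k,k)=\int_k^{\tilde k}(Q(s)-Q(k))z'(s)\,ds=o(|\tilde k-k|).$$

The second equals $\int_k^{\tilde k}r(s,k)\cdot z'(s)\,ds=o(|\tilde k-k|^2)$. Both estimates are uniform. Let $\Phi$ be the resulting extension.

*Step 2: A neighborhood of the curve.* There are a compact neighborhood $N\subset\mathbb R^2_{++}$ of $Z$ and $\sigma>0$ such that, for $\zeta,\tilde\zeta\in N$,

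$$\nabla\Phi(\zeta)\in\mathbb R^2_{++},\qquad \Phi(\tilde\zeta)\le\Phi(\zeta)+\nabla\Phi(\zeta)\cdot(\tilde\zeta-\zeta)-\sigma|\tilde\zeta-\zeta|^2. \tag{B.1}$$

The first property follows from continuity. For the second, choose $r_0>0$ such that the Hessian of $\Phi$ is uniformly negative definite within distance $2r_0$ of $Z$, and take $N$ within distance $r_0$ of $Z$. Taylor's formula then handles pairs at distance at most $r_0$.

On the compact set of pairs in $Z\times Z$ at distance at least $r_0$, the tangent inequality is strict by (6). If $N$ is small enough, it therefore holds with a uniform margin for all such pairs in $N\times N$. This proves (B.1).

Let $\psi(c,l)=\sqrt c+\sqrt l$. This function is smooth on the convex hull of $N$. For small $\gamma>0$, the function $\Phi_1=\Phi-\gamma\psi$ therefore satisfies (B.1) with $\sigma/2$ in place of $\sigma$. In particular, its Hessian is uniformly negative definite on $\operatorname{int}N$.

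*Step 3: Extension and smoothing.* For $\tilde\zeta\in\mathbb R^2$ let

$$\Gamma(\tilde\zeta)=\min\Big\{\max_N\Phi_1,\ \min_{\zeta\in N}\big[\Phi_1(\zeta)+\nabla\Phi_1(\zeta)\cdot(\tilde\zeta-\zeta)\big]\Big\}.$$

This function is finite, concave, nondecreasing and bounded above, and it equals $\Phi_1$ on $N$. Let $\Gamma_\tau$ be its convolution with a smooth probability density supported in the ball of radius $\tau$. Then $\Gamma_\tau$ is smooth, concave, nondecreasing and bounded above. As $\tau\to0$, it converges to $\Phi_1$ in $C^2$ on compact subsets of $\operatorname{int}N$.

Take a smooth function $\chi$ with compact support in $\operatorname{int}N$ and equal to one near $Z$. Put

$$\tilde\Gamma=\Gamma_\tau+\chi(\Phi_1-\Gamma_\tau).$$

Outside the support of $\chi$, this is $\Gamma_\tau$. On the support it is $C^2$-close to $\Phi_1$ for small $\tau$, so its gradient is positive and its Hessian is negative definite there. Hence $\tilde\Gamma$ is $C^2$, concave, nondecreasing and bounded above on $\mathbb R^2$.

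Let $u_0=\tilde\Gamma-\tilde\Gamma(0,0)$ and $u=u_0+\gamma\psi$. Then $u$ has the form (7) and satisfies U1–U3. Near $Z$ it differs from $\Phi$ by a constant, so $\nabla u(z(k))=\pi(k)$. ∎
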